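\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\bu}{\boldsymbol u}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{Randomized dynamic programming for finite horizon problems with $C^{1,1}$ data: the exponent of the cost grows like half the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon control problems with $d$ states, controls in a compact polyhedron of $\R^m$, and bounded $C^{1,1}$ dynamics and costs. We construct a randomized, fully discrete dynamic programming method with time step $h$ and mesh size $k$. With high probability, its error in the maximum norm on a bounded set is $O(h^2+k^2)$. No negative power of $h$ appears, and no regularity is assumed of the value function or of the exact or computed controls. For fixed dimensions, accuracy $\eps$ costs $O(\eps^{-(d+m)/2-2})$ arithmetic operations up to logarithms. This exponent is within $2$ of the best possible. Under the strong exponential time hypothesis, more smoothness cannot slow its growth in $d$: for every $r$, with $C^r$ data and a scalar control, not even one value can be computed with an exponent below $(d-1)/2$.
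\end{abstract}

\section{Introduction}

Dynamic programming finds globally optimal controls of nonlinear problems, for all initial states at once, by computing the value function. The cost of reaching accuracy $\eps$ is a power of $1/\eps$ whose exponent grows with the number $d$ of states. Two difficulties affect this growth. The value function has kinks even when the data are smooth. Moreover, an error in space is made at every time step, so that the usual bounds contain a negative power of the step $h$.

In this paper we overcome both difficulties for $C^{1,1}$ data and a polyhedral control set in $\R^m$, and we determine the exponent up to an absolute additive constant. Our method is randomized. At each time level it returns the minimum of $O(k^{-d})$ paraboloids, each with a control attached. With high probability, both the error in the maximum norm and the suboptimality of the controls are $O(h^2+k^2)$, with no relation required between $h$ and $k$ (Theorem \ref{th:main}). Up to logarithms, accuracy $\eps$ costs $\eps^{-(d+m)/2-2}$ operations, whereas every method needs of the order of $\eps^{-(d+m)/2}$ if the control set has interior points (Theorem \ref{th:info}). For $C^r$ data one might hope for an exponent that grows like $d/r$, as for the number of evaluations in global optimization. We show that the strong exponential time hypothesis excludes this (Theorem \ref{th:seth}). All constants depend on the dimension. The results concern the exponent, and we make no claim of practical efficiency.

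For the semi-Lagrangian method with linear elements of size $k$, the classical bound is $O(\sqrt h+k/\sqrt h)$ \cite{FG}. Our starting point is the work of de Frutos and Novo \cite{FN1,FN2}, who set out to remove the negative power of $h$; see also \cite{AM}. In \cite{FN2} they state a bound $O(h+k)$ for Lipschitz data, under a convexity assumption and a discrete Lipschitz condition on the computed controls. It would give a method with $\eps^{-d}$ nodes. Remark \ref{rem:SL} shows that this bound fails under the hypotheses made there, so the method itself has to be changed. The same accumulation of errors is behind the pruning tolerance $h^2$ of the tree algorithm in \cite{AFS,SAF}. The methods closest to ours are the max-plus methods \cite{AGL,GMQ}. A semiconcave function is within $O(k^2)$ of a minimum of $O(k^{-d})$ paraboloids, but in the analyses known to us the projection error is summed over the time steps. This gives $k^2/h$, and hence $\eps^{-d}$ paraboloids if $h\sim\eps$, or $\eps^{-3d/4}$ if $h\sim\sqrt\eps$.

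We use such a projection only as a predictor, and discard its error at each step. The corrector rests on two ideas. First, we lift the dynamics to pairs of states and adjoint states. There the flow preserves volume and, even at a kink, a perturbation of size $k$ of an optimal trajectory can gain only $O(k^2)$. Second, we store a randomized feedback and evaluate it by simulation. On average over every box of phase space, this feedback is almost as good as any fixed control. It can then be compared with an unknown optimal control along a tube of boxes.

Several ingredients are borrowed. Phase space is a standard tool for unfolding singular fronts \cite{FS}, and our pruning rule is a version of Dudley's approximation of convex bodies \cite{Du}. Building a policy backwards from simulations, and comparing it with another policy on average, is the idea of \cite{BKNS}, where a reference distribution has to be supplied. We obtain the comparison for all boxes at once from the method of sleeping experts \cite{BM}, used as in \cite{TH}. The randomized method of Rust \cite{Ru} is different: it needs transition densities, which deterministic dynamics lack.

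The paper is organized as follows. Section 2 contains the problem, its time discretization and the lifted dynamics. The method is defined in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds. Two auxiliary lemmas are proved in the appendices.

\section{Model problem and preliminary results}

For $0\le t\le T$ and a measurable control $u:[t,T]\to U$ we consider
\[
\dot y(s)=f(y(s),u(s),s),\qquad y(t)=x\in\R^d,
\]
with cost and value function
\[
J_{x,t}(u)=\int_t^T L(y(s),u(s),s)\,ds+g(y(T)),\qquad v(x,t)=\inf_u J_{x,t}(u).
\]
A discount factor can be absorbed in $L$ and $g$. We make two assumptions.
\begin{itemize}
\item[(A1)] $U\subset\R^m$ is a finite union of closed simplices.
\item[(A2)] The functions $f$, $L$, $g$ are defined for $x\in\R^d$, $s\in\R$ and $u$ in a ball containing $U$. They and their first derivatives are bounded by $M_0$, and the first derivatives are Lipschitz with constant $M_0$.
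\end{itemize}
We approximate $v$ on a fixed closed ball $\Omega\subset\R^d$. Constants, including those in $O(\cdot)$, depend only on $d$, $m$, $U$, $\Omega$, $T$ and $M_0$, unless we say otherwise. The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|_\infty$.

Let $h=T/N\le1$, $t_n=nh$ and $0<k\le1$. Subdividing the simplices uniformly, we obtain a set $U_k\subset U$ of $n_c\le Ck^{-m}$ points such that each $u\in U$ is a convex combination of points of $U_k$ within distance $k$ of $u$. We discretize in time by the explicit midpoint rule. With $\hat x=x+\frac h2f(x,u,t_n)$, put
\[
F_{n,u}(x)=f(\hat x,u,t_n+\tfrac h2),\quad \ell_{n,u}(x)=L(\hat x,u,t_n+\tfrac h2),\quad \Phi_{n,u}(x)=x+hF_{n,u}(x).
\]
The functions $F_{n,u}$ and $\ell_{n,u}$ satisfy the bounds in (A2) with some constant $M_1\ge1$. We always assume $M_1h\le1/2$. Then $\Phi_{n,u}$ is a diffeomorphism whose inverse is $2$-Lipschitz. The discrete cost and value are
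\begin{gather}
J^N=g,\qquad J^n(x,(u,\bu))=h\ell_{n,u}(x)+J^{n+1}(\Phi_{n,u}(x),\bu),\label{eq:J}\\
V^n(x)=\min\{J^n(x,\bu):\ \bu\in U_k^{N-n}\}.\nonumber
\end{gather}
We identify a sequence $\bu$ with the corresponding piecewise constant control.

\begin{Lemma}\label{le:time}
For all $n$, $x$ and $\bu\in U_k^{N-n}$,
\[
|J^n(x,\bu)-J_{x,t_n}(\bu)|\le Ch^2,\qquad |V^n(x)-v(x,t_n)|\le C(h^2+k^2).
\]
\end{Lemma}

Second order bounds of this type, without regularity of the optimal control, go back to Veliov \cite{Ve} for a class of control-affine systems. Appendix A gives a proof in the generality we need. Our main task is to approximate $V^n$ with an error independent of $h$.

Write $z=(x,p)\in\R^{2d}$ and define the lifted map
\[
\Psi_{n,u}(x,p)=\bigl(\Phi_{n,u}(x),\ D\Phi_{n,u}(x)^{-\top}(p-h\nabla\ell_{n,u}(x))\bigr).
\]
By \eqref{eq:J} and the chain rule,
\begin{equation}\label{eq:chain}
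\Psi_{n,u}\bigl(x,\nabla J^n(x,(u,\bu))\bigr)=\bigl(x',\nabla J^{n+1}(x',\bu)\bigr),\qquad x'=\Phi_{n,u}(x).
\end{equation}

\begin{Lemma}\label{le:reg}
There are constants $K$ and $\Lambda$ with the following properties.
\begin{itemize}
\item[(i)] Each $\nabla J^n(\cdot,\bu)$ is bounded by $K$ and is $K$-Lipschitz.
\item[(ii)] Each $\Psi_{n,u}$ is a bijection that preserves Lebesgue measure. On $\Sigma=\{(x,p):|p|\le K+1\}$ it is $(1+\Lambda h)$-Lipschitz in the maximum norm.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $a_n$ and $b_n$ be the largest supremum and Lipschitz constant of the gradients at level $n$. From \eqref{eq:J},
\[
a_n\le(1+M_1h)a_{n+1}+M_1h,\qquad b_n\le(1+M_1h)^2b_{n+1}+M_1h(1+a_{n+1}),
\]
which gives (i). For (ii) we omit the indices and write $(x',p')=\Psi(x,p)$. For fixed $x$, the map $p\mapsto p'$ is affine with determinant $1/\det D\Phi(x)$. Fubini's theorem and the change of variables $x'=\Phi(x)$ give the first claim. The second follows from $x'-x=hF(x)$ and $p'-p=-hD\Phi^{-\top}(\nabla\ell+DF^\top p)$.
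\end{proof}

Set $K_N=K+1$ and $K_n=(1+M_1h)^2K_{n+1}+M_1h(2K+4)$. Then $K+1\le K_n\le\overline K$ for a constant $\overline K$. We say that $\bu$ \emph{certifies} the number $W$ at $z=(x,p)$ and level $n$ if
\begin{equation}\label{eq:cert}
J^n(y,\bu)\le W+p\cdot(y-x)+\tfrac12K_n|y-x|^2\qquad\text{for all }y\in\R^d.
\end{equation}

\begin{Lemma}\label{le:cert}
Let $z\in\Sigma$. If $\bu$ certifies $W$ at $\Psi_{n,u}(z)$ and level $n+1$, then $(u,\bu)$ certifies $h\ell_{n,u}(x)+W$ at $z$ and level $n$.
\end{Lemma}

\begin{proof}
Let $(x',p')=\Psi(x,p)$, so that $p=h\nabla\ell(x)+D\Phi(x)^\top p'$ and $|p'|\le2K+3$. By hypothesis,
\[
J^n(y,(u,\bu))\le W+\bigl[h\ell(y)+p'\cdot(\Phi(y)-\Phi(x))\bigr]+\tfrac12K_{n+1}(1+M_1h)^2|y-x|^2.
\]
By Taylor's formula, the bracket is at most $h\ell(x)+p\cdot(y-x)+\frac12M_1h(2K+4)|y-x|^2$.
\end{proof}

\section{Fully discrete approximation}

Let $\Omega_n$ be the set of points within distance $M_0t_n$ of $\Omega$, so that $\Phi_{n,u}(\Omega_n)\subset\Omega_{n+1}$. Let $\Omega^+$ be the set of points within distance $1$ of $\Omega_N$.

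A \emph{node} of level $n$ is a pair $\nu=(x_\nu,\bu_\nu)\in\R^d\times U_k^{N-n}$. In $O(N)$ operations we compute $c_\nu=J^n(x_\nu,\bu_\nu)$ and $p_\nu=\nabla J^n(x_\nu,\bu_\nu)$. These define the paraboloid
\[
P_\nu(y)=c_\nu+p_\nu\cdot(y-x_\nu)+\tfrac K2|y-x_\nu|^2.
\]
By Lemma \ref{le:reg},
\begin{equation}\label{eq:par}
J^n(y,\bu_\nu)\le P_\nu(y)\le J^n(y,\bu_\nu)+K|y-x_\nu|^2.
\end{equation}

To \emph{prune} a finite set of nodes, we first discard those with $x_\nu\notin\Omega^+$. We group the others according to the cube of the grid $k\mathbb Z^d$ that contains $q_\nu=(K+1)x_\nu-p_\nu$. In each group we keep one node that minimizes
\begin{equation}\label{eq:score}
c_\nu-\tfrac{K+1}2|x_\nu|^2+\bar q\cdot x_\nu,
\end{equation}
where $\bar q$ is the center of the cube. Since the $q_\nu$ are bounded, at most $Ck^{-d}$ nodes remain.

A \emph{cell} is a half-open cube of the grid $k\mathbb Z^{2d}$, and a \emph{box} is a product of $2d$ intervals. The feedback on each cell comes from the next lemma, which is proved in Appendix B.

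\begin{Lemma}\label{le:select}
Let $\kappa$ be a cell, $0<\gamma,\beta_0<1/2$ and $\cL=\log(n_c/(\gamma\beta_0))$. Let $(z,\xi)$ be a random pair, with $z$ uniform in $\kappa$ and $\xi\in[0,1]^{U_k}$, and put $\bar\xi_u(z)=\E[\xi_u\,|\,z]$. From $S\le C\gamma^{-2}\cL^{4d+1}$ independent copies of $(z,\xi)$ one can construct probability distributions $\pi(\cdot\,|z)$ on $U_k$, $z\in\kappa$, such that, with probability at least $1-\beta_0$,
\begin{equation}\label{eq:select}
\int_{Q\cap\kappa}\Bigl(\bar\xi_u(z)-\sum_{a\in U_k}\pi(a|z)\bar\xi_a(z)\Bigr)dz\le\gamma k^{2d}
\quad\text{for all boxes $Q$ and all }u\in U_k.
\end{equation}
The construction takes at most $CSn_c\cL^{2d+1}$ operations. Drawing from $\pi(\cdot\,|z)$ takes at most $C\cL^{2d+1}$.
\end{Lemma}

The method has parameters $\rho,\Theta\ge1$ and $\gamma,\beta_0$, which are fixed in Section 4. At each level it constructs a set $\cN_n$ of nodes, a union $B_n$ of cells, and a randomized procedure $W_n(z)$, which returns $+\infty$ for $z\notin B_n$. Each call of a procedure uses new random numbers. At level $N$ the nodes are the points of $k\mathbb Z^d\cap\Omega^+$ with the empty sequence, and
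\[
B_N=\R^{2d},\qquad W_N(z)=g(x)+\tfrac12|\nabla g(x)-p|^2.
\]
For $n=N-1,\dots,0$ we carry out four steps.

\medskip\noindent\textbf{Step 1 (prediction).}
For each $\nu\in\cN_{n+1}$ and $u\in U_k$, find $x$ with $|\Phi_{n,u}(x)-x_\nu|\le k$ and form the node $(x,(u,\bu_\nu))$. Finding $x$ takes $O(\log(2/k))$ iterations of the contraction $x\mapsto x_\nu-hF_{n,u}(x)$. Prune these nodes and call the result $\widetilde\cN_n$.

\medskip\noindent\textbf{Step 2 (band).}
A cell is \emph{attached} to $\mu\in\widetilde\cN_n$ if its center is within $\rho k$ of $(x_\mu,p_\mu)$ in the maximum norm. Let $B_n$ be the union of the attached cells. For $z\in B_n$ put
\[
G_n(z)=\min_\mu\bigl\{P_\mu(x)+\tfrac12|\nabla P_\mu(x)-p|^2\bigr\},
\]
where $\mu$ runs over the nodes to which the cell of $z$ is attached.

\medskip\noindent\textbf{Step 3 (feedback).}
For $z\in B_n$ and $u\in U_k$ define the procedure
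\begin{equation}\label{eq:Y}
Y_n(z,u)=\min\bigl\{G_n(z),\ h\ell_{n,u}(x)+W_{n+1}(\Psi_{n,u}(z))\bigr\}.
\end{equation}
In each cell of $B_n$, construct $\pi_n$ by applying Lemma \ref{le:select} to
\begin{equation}\label{eq:xi}
\xi_u=\min\Bigl\{1,\ \frac{G_n(z)-Y_n(z,u)}{\Theta k^2}\Bigr\}.
\end{equation}
For $z\in B_n$, the procedure $W_n(z)$ draws $u$ from $\pi_n(\cdot\,|z)$ and returns $Y_n(z,u)$.

\medskip
Thus a call of $W_n$ follows one trajectory of the lifted maps, without interpolation, until it leaves the bands or reaches level $N$. Assume that $\sqrt d(\rho+1)k\le1$, so that $B_n\subset\Sigma$ for $n<N$. Then \emph{each finite value of $Y_n$ or $W_n$ comes with a sequence that certifies it}. Indeed, Young's inequality gives
\[
P_\mu(y)\le P_\mu(x)+\tfrac12|\nabla P_\mu(x)-p|^2+p\cdot(y-x)+\tfrac{K+1}2|y-x|^2.
\]
By \eqref{eq:par}, the sequence $\bu_\mu$ of the minimizing node certifies $G_n(z)$. In the same way, the empty sequence certifies $W_N(z)$. Lemma \ref{le:cert} and induction cover the second term in \eqref{eq:Y}.

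\medskip\noindent\textbf{Step 4 (correction).}
In each cell of $B_n$, with center $(\bar x,\bar p)$, draw $\lceil\log_2(1/\beta_0)\rceil$ independent uniform points $z=(x,p)$ and call $W_n$ at each. Select the sample with the least value of $W_n(z)-\bar p\cdot x$, and form the node $(x,\bu)$ with its certifying sequence $\bu$. Prune these nodes and call the result $\cN_n$.

\medskip
The fully discrete approximation is
\begin{equation}\label{eq:out}
v_{h,k}^n(x)=\min_{\nu\in\cN_n}P_\nu(x).
\end{equation}
The computed control $\bu^n(x)$ is the sequence $\bu_\nu$ of a node that attains this minimum.

\section{Error analysis of the method}

An \emph{optimal pair} of level $n$ is a pair $(x^*,\bu^*)$ with $x^*\in\Omega_n$ and $J^n(x^*,\bu^*)=V^n(x^*)$. We write $p^*=\nabla J^n(x^*,\bu^*)$ and $z^*=(x^*,p^*)$. A node $\nu$ is \emph{$A$-close} to the pair if
\[
|x_\nu-x^*|\le Ak,\qquad|\nabla J^n(x^*,\bu_\nu)-p^*|\le Ak,\qquad J^n(x^*,\bu_\nu)\le V^n(x^*)+Ak^2.
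\]

\begin{Lemma}\label{le:prune}
For each $A$ there is $A'=A'(A,K,d)$ with the following property. If $Ak\le1$ and a set contains a node that is $A$-close to an optimal pair, then the pruned set contains a node that is $A'$-close to it.
\end{Lemma}

\begin{proof}
In this proof $C$ depends on $A$, $K$ and $d$. Let $\nu$ be the given node. Then $x_\nu\in\Omega^+$. Let $\mu$ be the node kept in its group. For $i\in\{\mu,\nu\}$ put
\[
\phi_i(y)=J^n(y,\bu_i)-\tfrac{K+1}2|y|^2+\bar q\cdot y.
\]
The function $\phi_i+\frac12|\cdot|^2$ is concave, $\nabla\phi_i$ is $(2K+1)$-Lipschitz, and $|\nabla\phi_i(x_i)|=|\bar q-q_i|\le\sqrt d\,k$. By \eqref{eq:score}, $\phi_\mu(x_\mu)\le\phi_\nu(x_\nu)\le\phi_\nu(x^*)+Ck^2$. Therefore
\begin{align*}
\phi_\mu(x^*)&\le\phi_\mu(x_\mu)+\sqrt d\,k|x^*-x_\mu|-\tfrac12|x^*-x_\mu|^2\\
&\le\phi_\nu(x^*)+Ck^2-\tfrac14|x^*-x_\mu|^2.
\end{align*}
In other words,
\[
J^n(x^*,\bu_\mu)+\tfrac14|x^*-x_\mu|^2\le J^n(x^*,\bu_\nu)+Ck^2\le V^n(x^*)+Ck^2.
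\]
Since $J^n(x^*,\bu_\mu)\ge V^n(x^*)$, this gives the first and third conditions of closeness. Consequently $|\nabla\phi_\mu(x^*)|$ and $|\nabla\phi_\nu(x^*)|$ are at most $Ck$. The difference of these two gradients is $\nabla J^n(x^*,\bu_\mu)-\nabla J^n(x^*,\bu_\nu)$, which gives the second condition.
\end{proof}

Iterating this lemma would make the constant grow at each level. We propagate an integral instead. Put $R=e^{\Lambda T}$ and assume $\sqrt d\,Rk\le1$. To an optimal pair of level $n$ we associate the box
\[
Q=\{z:\ \|z-z^*\|_\infty\le(1+\Lambda h)^nk\}\subset\Sigma.
\]
Its half-side lies between $k$ and $Rk$. Hence it contains the cell of $z^*$ and meets at most $(2R+2)^{2d}$ cells.

\begin{Lemma}\label{le:below}
Let $C_0=d(1+\overline K)R^2$. If $W$ is certified at level $n$ and a point $z=(x,p)\in Q$, then $W\ge J^n(x,\bu^*)-C_0k^2$.
\end{Lemma}

\begin{proof}
Taking $y=x^*$ in \eqref{eq:cert} gives $W\ge V^n(x^*)+p\cdot(x-x^*)-\frac12\overline K|x-x^*|^2$. On the other hand, $J^n(x,\bu^*)\le V^n(x^*)+p^*\cdot(x-x^*)+\frac12K|x-x^*|^2$. Thus
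\[
W-J^n(x,\bu^*)\ge(p-p^*)\cdot(x-x^*)-\overline K|x-x^*|^2\ge-C_0k^2.\qedhere
\]
\end{proof}

This lemma is the reason for the variable $p$. Near a kink, $V^n(x)-J^n(x,\bu^*)$ can be of order $-k$.

For $z\in Q$ define the excess
\[
e(z)=\E W_n(z)-J^n(x,\bu^*)+C_0k^2\ge0.
\]
Here $\E$ averages over the draws made in one call, with the bands, the functions $G_j$ and the feedbacks held fixed. With $C_1=(2R)^{2d}(C_0+d(K+1)^2R^2)$, the property that we propagate is
\begin{equation}\label{eq:inv}
Q\subset B_n\qquad\text{and}\qquad\int_Qe(z)\,dz\le(C_1+T-t_n)\,k^{2d+2}.
\end{equation}

We say that level $n<N$ \emph{succeeds} if two things happen in every cell of $B_n$. First, \eqref{eq:select} holds in Step 3. Second, the value selected in Step 4 does not exceed the least median of the random variable $W_n(z)-\bar p\cdot x$, with $z$ uniform in the cell. In a given cell, each requirement fails with probability at most $\beta_0$, conditionally on everything constructed before.

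\begin{Lemma}\label{le:correct}
There is a constant $A_0\ge\sqrt d$, independent of $\rho$, $\Theta$, $\gamma$ and $\beta_0$, such that the following holds for all sufficiently small $k$. If level $n$ succeeds and an optimal pair satisfies \eqref{eq:inv}, then $\cN_n$ contains a node that is $A_0$-close to this pair.
\end{Lemma}

\begin{proof}
No constant in this proof involves the parameters. Let $\kappa\subset Q$ be the cell of $z^*$, and let $z$ be uniform in $\kappa$. The variable $W_n(z)-J^n(x,\bu^*)+C_0k^2$ is nonnegative by Lemma \ref{le:below}, and its mean is at most $(C_1+T)k^2$. By Markov's inequality, it is at most $2(C_1+T)k^2$ with probability at least $1/2$. It differs from $W_n(z)-\bar p\cdot x$ by a function of $x$ with gradient $\bar p-\nabla J^n(x,\bu^*)=O(k)$ on $\kappa$, and hence with oscillation $O(k^2)$. Since the level succeeds, the sample selected in $\kappa$ has a value
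\[
W\le J^n(x,\bu^*)+Ck^2\le V^n(x^*)+p^*\cdot(x-x^*)+Ck^2.
\]
Let $\bu$ be its certifying sequence. From \eqref{eq:cert} and $\|z-z^*\|_\infty\le k$ we get
\[
J^n(y,\bu)\le V^n(x^*)+p^*\cdot(y-x^*)+Ck^2\qquad\text{for }|y-x^*|\le k.
\]
Taking $y=x^*$ gives the third condition of closeness. For $|y-x^*|\le k$ we also have
\[
J^n(y,\bu)\ge V^n(x^*)+\nabla J^n(x^*,\bu)\cdot(y-x^*)-\tfrac K2k^2.
\]
Subtracting and maximizing over $y$ gives $|\nabla J^n(x^*,\bu)-p^*|\le Ck$. So $(x,\bu)$ is $C$-close to the pair, and Lemma \ref{le:prune} completes the proof.
\end{proof}

\begin{Lemma}\label{le:ind}
There are constants $\rho$, $\Theta$ and $k_0>0$ such that the following holds for $k\le k_0$ and $\gamma=h/((2R+2)^{2d}\Theta)$. If all levels succeed, then every optimal pair of every level $n$ satisfies \eqref{eq:inv} and has an $A_0$-close node in $\cN_n$.
\end{Lemma}

\begin{proof}
At level $N$ there is a $\sqrt d$-close node. Moreover $e=\frac12|\nabla g(x)-p|^2+C_0k^2$, and $|\nabla g(x)-p|\le\sqrt d(K+1)Rk$ on $Q$. So \eqref{eq:inv} follows from the choice of $C_1$.

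Assume the claim at level $n+1$. Let $(x^*,\bu^*)$ be an optimal pair of level $n$. Write $\bu^*=(u^*,\bu')$, $\Phi=\Phi_{n,u^*}$, $\Psi=\Psi_{n,u^*}$ and $x'=\Phi(x^*)$. Then $(x',\bu')$ is an optimal pair of level $n+1$. Let $p'$, $Q'$ and $e'$ be its gradient, box and excess. By \eqref{eq:chain} and Lemma \ref{le:reg},
\begin{equation}\label{eq:tube}
\Psi(Q)\subset Q'.
\end{equation}

\emph{The band contains $Q$.} Let $\nu\in\cN_{n+1}$ be $A_0$-close to $(x',\bu')$. By \eqref{eq:J},
\begin{align*}
J^n(x^*,(u^*,\bu_\nu))-V^n(x^*)&=J^{n+1}(x',\bu_\nu)-V^{n+1}(x'),\\
\nabla J^n(x^*,(u^*,\bu_\nu))-p^*&=D\Phi(x^*)^\top\bigl(\nabla J^{n+1}(x',\bu_\nu)-p'\bigr).
\end{align*}
Since $\Phi^{-1}$ is $2$-Lipschitz, the node formed from $\nu$ and $u^*$ in Step 1 is $(2A_0+2)$-close to $(x^*,\bu^*)$. By Lemma \ref{le:prune}, some $\mu\in\widetilde\cN_n$ is $A_1$-close, where $A_1$ depends only on $A_0$, $K$ and $d$. In particular, $\|(x_\mu,p_\mu)-z^*\|_\infty\le(K+1)A_1k$. We choose
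\[
\rho=R+1+(K+1)A_1.
\]
Then every cell that meets $Q$ is attached to $\mu$, so $Q\subset B_n$.

\emph{The truncation in \eqref{eq:xi} is inactive on $Q$.} Let $z\in Q$. Then $|\nabla P_\mu(x)-p|\le Ck$, and
\[
J^n(x,\bu_\mu)-J^n(x,\bu^*)\le A_1k^2+A_1k|x-x^*|+K|x-x^*|^2\le Ck^2.
\]
With \eqref{eq:par}, this gives $G_n(z)\le J^n(x,\bu^*)+C_2k^2$, where $C_2$ depends only on $A_1$, $K$, $R$ and $d$. Every value of $Y_n(z,u)$ is certified, so Lemma \ref{le:below} yields
\[
0\le G_n(z)-Y_n(z,u)\le(C_0+C_2)k^2\qquad\text{for all }u\in U_k.
\]
We choose $\Theta=C_0+C_2$.

\emph{The integral bound.} On $Q$ we now have $\Theta k^2\bar\xi_u=G_n-\E Y_n(\cdot,u)$. Adding \eqref{eq:select} over the cells that meet $Q$, we obtain
\[
\int_Q\bigl(\E W_n(z)-\E Y_n(z,u^*)\bigr)dz\le(2R+2)^{2d}\Theta\gamma\,k^{2d+2}=hk^{2d+2}.
\]
By \eqref{eq:Y} and \eqref{eq:J},
\[
\E Y_n(z,u^*)-J^n(x,\bu^*)+C_0k^2\le e'(\Psi(z)).
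\]
The map $\Psi$ preserves measure and $e'\ge0$ on $Q'$. Therefore \eqref{eq:tube} gives
\[
\int_Qe\le hk^{2d+2}+\int_{\Psi(Q)}e'\le hk^{2d+2}+\int_{Q'}e'\le(C_1+T-t_n)k^{2d+2}.
\]
This proves \eqref{eq:inv}, and Lemma \ref{le:correct} provides the $A_0$-close node.

The constants were chosen in the order $A_0$, $A_1$, $\rho$, $\Theta$, independently of $n$ and of the pair. We finally take $k_0$ small enough for the finitely many conditions imposed on $k$.
\end{proof}

We work in exact arithmetic. Arithmetic operations, comparisons, integer parts, uniform random draws, and evaluations of the data or of their first derivatives all have unit cost.

\begin{Theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}. Let $M_1h\le1/2$, $k\le k_0$ and $0<\beta<1/2$. The parameters can be chosen so that, with probability at least $1-\beta$, for all $x\in\Omega$ and $0\le n\le N$,
\begin{gather}
0\le v_{h,k}^n(x)-V^n(x)\le Ck^2,\label{eq:m1}\\
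|v_{h,k}^n(x)-v(x,t_n)|\le C(h^2+k^2),\label{eq:m2}\\
0\le J_{x,t_n}(\bu^n(x))-v(x,t_n)\le C(h^2+k^2).\label{eq:m3}
\end{gather}
Each $v_{h,k}^n$ is the minimum of at most $Ck^{-d}$ paraboloids. The number of operations is always at most
\begin{equation}\label{eq:cost}
C\,n_c\,k^{-d}h^{-4}\log^{6d+2}\frac1{hk\beta},\qquad n_c\le Ck^{-m}.
\end{equation}
\end{Theorem}

\begin{proof}
Take $\rho$, $\Theta$ and $\gamma$ from Lemma \ref{le:ind}. Each band with $n<N$ has at most $C_3k^{-d}$ cells, for a constant $C_3\ge1$. With $\beta_0=\beta k^d/(2C_3N)$, all levels succeed with probability at least $1-\beta$. On this event, let $x\in\Omega$ and let $\nu\in\cN_n$ be $A_0$-close to an optimal pair at $x$. By \eqref{eq:par} and \eqref{eq:out},
\[
V^n(x)\le J^n(x,\bu^n(x))\le v_{h,k}^n(x)\le P_\nu(x)\le V^n(x)+(A_0+KA_0^2)k^2.
\]
This proves \eqref{eq:m1}. Together with Lemma \ref{le:time}, it also gives \eqref{eq:m2} and \eqref{eq:m3}.

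It remains to count the operations. The nodes to which a cell is attached have their points $q_\mu$ in distinct cubes and within $Ck$ of each other, so there are boundedly many of them. If the cells are kept in a search tree, locating $z$ and evaluating $G_n(z)$ costs $O(\cL)$, where $\cL\le C\log(1/(hk\beta))$ is as in Lemma \ref{le:select}. Hence a call of $Y_n$ or $W_n$ costs $O(N\cL^{2d+1})$. Step 3 makes $O(n_ch^{-2}\cL^{4d+1})$ calls in each of the $O(k^{-d})$ cells of each of the $N$ levels. This gives \eqref{eq:cost}, which also bounds the cost of the other steps.
\end{proof}

Taking $h$ and $k$ of order $\sqrt\eps$ gives the following consequence.

\begin{Corollary}\label{cor}
Assume {\rm(A1)} and {\rm(A2)}, and let $0<\eps<1/2$. With probability at least $1-\eps$, and in
\[
O\bigl(\eps^{-(d+m)/2-2}\log^{6d+2}(1/\eps)\bigr)
\]
operations, the method produces a list of $O(\eps^{-d/2})$ paraboloids with attached controls that has the following property. At every $x\in\Omega$, the lowest paraboloid is within $\eps$ of $v(x,0)$ and its control is $\eps$-optimal. If $U$ is finite, $m$ can be replaced by $0$.
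\end{Corollary}

\begin{Remark}\label{rem:SL}
The negative power of $h$ cannot be removed for the semi-Lagrangian scheme with linear elements. Take $d=1$, $f=1$, $g=0$, $L=-|\sin(x-s)|$, a single control value, the mesh $k\mathbb Z$ and $h=k/2$. Then $v(0,0)=0$. The scheme reads
\[
w^n(x_i)=hL(x_i,t_n)+\tfrac12\bigl(w^{n+1}(x_i)+w^{n+1}(x_{i+1})\bigr).
\]
Let $X_n$ be a sum of $n$ independent random signs. Since $|\sin y|\ge|y|-y^2$ and $\E|X_n|\ge\sqrt{n/3}$,
\[
-w^0(0)=h\sum_{n<N}\E|\sin(hX_n)|\ge c\sqrt h-T^2h,\qquad c>0.
\]
The data are bounded and Lipschitz, the convexity assumption of \cite{FN2} holds, and the computed controls are constant. The inward pointing condition of \cite{FN2} is met by cutting off $f$ away from $[0,2T]$, which changes neither value. Thus the bound $O(h+k)$ of \cite[Theorem 3]{FN2} does not hold as stated. Its proof identifies the scheme with the value of a deterministic problem with interpolated data, but that value is not piecewise linear on the mesh. The same error of order $\sqrt k$ occurs with the smooth cost $L=u\sin(x-s)$ and $U=[-1,1]$, which Theorem \ref{th:main} covers.
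\end{Remark}

\begin{Remark}
In \eqref{eq:cost} the power of $h$ does not depend on $d$. A method with error $k^2/h$ must instead refine the mesh by a factor $\sqrt h$ in every coordinate. Leaving aside the factor $n_c$, our exponent is $d/2+2$. For $d\ge3$ it is below the exponent $d+1$ of a method with error $O(h+k)$. For $d\ge7$ it is below the exponent $3d/4+1/2$ of a method with error $O(h^2+k^2/h)$. We do not know the least possible power of $h$ in \eqref{eq:cost}, or whether randomization is needed.
\end{Remark}

\section{Lower bounds for the cost}

The first bound is the usual argument with hidden bumps \cite{NY}.

\begin{Theorem}\label{th:info}
Let $U$ have interior points. Suppose that a randomized algorithm uses point values of the data and their derivatives and, for all data satisfying {\rm(A2)}, approximates $v(\cdot,0)$ on $\Omega$ within $\eps$ with probability at least $2/3$. For small $\eps$, it makes at least $c\,\eps^{-(d+m)/2}$ evaluations in the worst case, with $c>0$.
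\end{Theorem}

\begin{proof}
Take $f=g=0$ and $L=L(x,u)$, so that $v(x,0)=T\min_uL(x,u)$. Rescaling a smooth bump to a width of order $\sqrt\eps$, we get $I\ge4c\,\eps^{-(d+m)/2}$ functions $L_i$ that satisfy (A2), have minimum $-3\eps/T$, and have disjoint supports in $\Omega\times U$. Suppose that at most $I/4$ evaluations are made. On the input $L=0$, some support, say the $i$-th, is missed with probability at least $3/4$. On the input $L_i$, the output is therefore within $\eps$ of zero with probability at least $3/4-1/3>1/3$. Such an output is wrong.
\end{proof}

This argument weakens when the data are smoother. The obstruction that remains is computational. The strong exponential time hypothesis (SETH) asserts that for every $\eta>0$ there is $j$ such that $j$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$. The Subset Sum problem asks whether some subfamily of given positive integers $a_1,\dots,a_I\le a_0$ has sum $a_0$. We use the main result of \cite{ABHS}: \emph{under SETH, for every $\eta>0$ there is $\delta>0$ such that Subset Sum cannot be solved in time $O(a_0^{1-\eta}2^{\delta I})$.}

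In the next theorem, algorithms compute with numbers of $O(\log(1/\eps))$ digits. They obtain the data and their derivatives of order at most $r$ to that precision at unit cost. Randomized algorithms are covered if SETH is assumed for them.

\begin{Theorem}\label{th:seth}
Assume SETH. Let $d,r\ge2$, $U=[0,1]$ and $T=1$. There is a constant $M=M(d,r)$ such that, if $0\le\alpha<(d-1)/2$, no algorithm computes $v(0,0)$ within $\eps$ in time $O(\eps^{-\alpha})$ for all data of $C^r$ norm at most $M$.
\end{Theorem}

\begin{proof}
Take an instance of Subset Sum. Let $B$ be the least positive integer with $B^{d-1}>a_0$, and let $\boldsymbol a_j\in\{0,\dots,B-1\}^{d-1}$ be the digits of $a_j$ in base $B$. Consider the vectors $\boldsymbol b\in\{0,\dots,IB-1\}^{d-1}$ with $\sum_ib_iB^{i-1}=a_0$. There are at most $I^{d-1}$ of them, and they are easily listed, because each $b_i$ is determined modulo $B$ by the previous entries. It suffices to decide, for each such $\boldsymbol b$, whether it is the sum of a subfamily of the $\boldsymbol a_j$.

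Let $\varphi$ be the multiple of $\max\{s(1-s),0\}^{r+1}$ with integral $1$. Put $\varphi_i(s)=2I\varphi(2Is-i+1)$ for $1\le i\le2I$, and $\sigma=I^{-r-1}$. With $y=(y',y_d)$ and $\chi(t)=t/(1+t)$, define
\begin{gather*}
f=\sigma u\sum_{j=1}^I\varphi_{2j-1}(s)\,(\boldsymbol a_j/B,\,1),\qquad
L=\sigma^{r+1}\sin^2(\pi y_d/\sigma)\sum_{j=1}^I\varphi_{2j}(s),\\
g=\chi\bigl(|y'-\sigma\boldsymbol b/B|^2\bigr).
\end{gather*}
The supports of the $\varphi_i$ do not overlap, and their derivatives of order at most $r$ are bounded by $C(r)/\sigma$. So these data have $C^r$ norm at most $M(d,r)$. For a control $u$, put $w_j=\int\varphi_{2j-1}u\in[0,1]$ and $X_j=w_1+\dots+w_j$. Then
\[
J_{0,0}(u)=\sigma^{r+1}\sum_j\sin^2(\pi X_j)+\chi\Bigl(\frac{\sigma^2}{B^2}\Bigl|\sum_jw_j\boldsymbol a_j-\boldsymbol b\Bigr|^2\Bigr).
\]
If $\boldsymbol b$ is the sum of a subfamily, then $v(0,0)=0$.

Suppose that it is not, and put $3\eps=\sigma^{r+1}/(16I^2B^2)$. If some $X_j$ is farther than $1/(8IB)$ from $\mathbb Z$, the first term is at least $3\eps$. Otherwise each $w_j$ is within $1/(4IB)$ of some $\bar w_j\in\{0,1\}$. Since $\sum\bar w_j\boldsymbol a_j-\boldsymbol b$ is a nonzero integer vector, $\|\sum w_j\boldsymbol a_j-\boldsymbol b\|_\infty\ge3/4$. The second term is then at least $\sigma^2/(8B^2)\ge3\eps$. Thus $v(0,0)\ge3\eps$.

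An approximation within $\eps$ therefore distinguishes the two cases. The data can be evaluated to the required precision in time polynomial in $I$ and $\log a_0$. Hence the supposed algorithm solves Subset Sum in time $a_0^{2\alpha/(d-1)}$ times a polynomial in $I$ and $\log a_0$. This contradicts \cite{ABHS}.
\end{proof}

\appendix
\section{Time discretization bounds}

We prove Lemma \ref{le:time}. The proof uses second variations in the switching times, as in \cite{AG}. It also uses a theorem of B\'ar\'any and Grinberg \cite{BG}: \emph{if $S_1,S_2,\dots$ are subsets of the unit ball of $\R^D$ and each has $0$ in its convex hull, one can choose $s_j\in S_j$ so that all partial sums have norm at most $2D$.}

We append time and accumulated cost to the state. The dynamics become autonomous in $\R^{d+2}$, with fields $X_u=(f,1,L)$ that are bounded in $C^{1,1}$. The cost becomes a terminal cost $\tilde g$ with bounded Lipschitz gradient. For such fields the midpoint rule has local error $O(h^3)$. This gives the first inequality of the lemma, and hence $v(x,t_n)\le V^n(x)+Ch^2$. It remains to find $\bu\in U_k^{N-n}$ with $J_{x,t_n}(\bu)\le v(x,t_n)+C(h^2+k^2)$. We may assume $n<N$.

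\medskip\noindent\emph{A control with optimal switching times.}
Piecewise constant controls with arbitrary switching times are dense in $L^1$, so one of them has cost at most $v(x,t_n)+k^2$. Write each of its values as a convex combination $u=\sum\lambda_ju_j$ with $u_j\in U_k$ and $|u_j-u|\le k$. Taylor's formula gives $|X_u-\sum\lambda_jX_{u_j}|\le Ck^2$. The flow of $\sum\lambda_jX_{u_j}$ is the limit of rapid periodic switching between the $X_{u_j}$. By Gronwall's lemma, there is a piecewise constant control with values in $U_k$ and cost at most $v(x,t_n)+Ck^2$. If $X_1,\dots,X_I$ are its successive fields and $\tau_i$ their durations, its cost is
\[
\mathcal E(\tau)=\tilde g\bigl(e^{\tau_IX_I}\cdots e^{\tau_1X_1}y_0\bigr),\qquad y_0=(x,t_n,0).
\]
We replace $\tau$ by a minimizer of $\mathcal E$ on the simplex $\tau_i\ge0$, $\sum\tau_i=T-t_n$. We then delete the pieces of zero length and split the others at the grid times. Now $\tau$ is an interior minimizer on its simplex, and each piece lies in one time step. No constant below depends on $I$.

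\medskip\noindent\emph{Expansion of the cost.}
Let $y_i=e^{\tau_iX_i}y_{i-1}$, and let $H_i$ be the derivative at $y_i$ of the composition of the remaining flows. The matrices $H_i^{\pm1}$ are bounded. Put
\[
b_i=H_iX_i(y_i),\qquad A_i=H_iDX_i(y_i)H_i^{-1},\qquad\zeta_i=(1,b_i,A_i)\in\R^D,
\]
where $D=1+(d+2)+(d+2)^2$. For $\theta\in\R^I$ with $\sum|\theta_i|\le2T$, let
\[
Z_i=\sum_{j\le i}\theta_j\zeta_j=(\hat t_i,\hat b_i,\hat A_i),\qquad\|Z\|=\max_i|Z_i|.
\]
The first coordinate shows that $|\theta_i|\le2\|Z\|$. Let $\tilde y_i$ be the switching points for the durations $\tau+\theta$, and put $\delta_i=H_i(\tilde y_i-y_i)$. The $\delta_i$ are bounded, because the fields are. We expand $\tilde y_i=e^{\theta_iX_i}e^{\tau_iX_i}\tilde y_{i-1}$, using that $De^{\tau_iX_i}$ is $C\tau_i$-Lipschitz, and find
\[
\delta_i-\delta_{i-1}=\theta_ib_i+\theta_iA_i\bigl(\delta_{i-1}+\tfrac12\theta_ib_i\bigr)+O\bigl((\tau_i+|\theta_i|)(|\delta_{i-1}|^2+\theta_i^2)\bigr).
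\]
Summing and applying Gronwall's lemma gives $|\delta_i|\le C\|Z\|$. The sequence $\delta_i-\hat b_i$ then has total variation $O(\|Z\|)$. Summation by parts yields $\sum\theta_iA_i(\delta_{i-1}-\hat b_{i-1})=O(\|Z\|^2)$. Therefore
\[
\tilde y_I-y_I=\hat b_I+\tfrac12\sum_i(\hat A_i-\hat A_{i-1})(\hat b_i+\hat b_{i-1})+O(\|Z\|^2).
\]
Since also $\tilde y_I-y_I=O(\|Z\|)$, there is a bounded bilinear form $\mathsf b$ on $\R^D$ such that
\begin{equation}\label{eq:exp}
\begin{gathered}
\mathcal E(\tau+\theta)-\mathcal E(\tau)=\nabla\tilde g(y_I)\cdot\hat b_I+\mathcal Q(Z)+O(\|Z\|^2),\\
\mathcal Q(Z)=\sum_i\mathsf b(Z_i-Z_{i-1},Z_i+Z_{i-1}).
\end{gathered}
\end{equation}

\medskip\noindent\emph{The quadratic term is small.}
Call a polygon $Z_0,\dots,Z_I$ admissible if $Z_i-Z_{i-1}\in\R\zeta_i$ for all $i$. If $\sum\theta_i=0$, small multiples of $\theta$ of either sign are allowed variations. Then \eqref{eq:exp} gives
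\begin{equation}\label{eq:opt}
\nabla\tilde g(y_I)\cdot\hat b_I=0,\qquad\mathcal Q(Z)\ge-C\|Z\|^2.
\end{equation}
The inequality extends to all admissible polygons. To see this, translate the polygon so that $Z_0=0$, and adjust its last edge so that $\hat t_I=0$. This changes $\mathcal Q$ by $O(\|Z\|^2)$ and multiplies $\|Z\|$ by at most a constant.

We claim that also $\mathcal Q(Z)\le C\|Z\|^2$. Let $Z$ be admissible with $\|Z\|=1$, and lift it to the unit vectors $E_i^0=(Z_i,\sqrt{1-|Z_i|^2})\in\R^{D+1}$. Let $R_i$ be the reflection in a hyperplane that exchanges $E_{i-1}^0$ and $E_i^0$, or the identity if they coincide. Complete $E_0^0$ to an orthonormal basis $E_0^0,\dots,E_0^D$, and put $E_i^l=R_iE_{i-1}^l$. Each increment $E_i^l-E_{i-1}^l$ is a multiple of $E_i^0-E_{i-1}^0$. So the projections $Z^l$ of these polygons to $\R^D$ are admissible, with $\|Z^l\|\le1$ and $Z^0=Z$. Moreover,
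\[
\sum_{l=0}^D(E_i^l-E_{i-1}^l)(E_i^l+E_{i-1}^l)^\top=(R_i-\mathrm{Id})(R_i+\mathrm{Id})=0.
\]
Hence $\mathcal Q(Z)=-\sum_{l=1}^D\mathcal Q(Z^l)\le CD$, which proves the claim.

\medskip\noindent\emph{Rounding.}
Let $\mathcal I_j$ be the set of pieces in the $j$-th time step. The vectors $h\zeta_i-\sum_{l\in\mathcal I_j}\tau_l\zeta_l$, $i\in\mathcal I_j$, are $O(h)$, and their average with weights $\tau_i/h$ is zero. By \cite{BG}, we can choose one for each $j$ so that all partial sums are $O(h)$. Give duration $h$ to the chosen pieces and $0$ to the others. This defines a sequence $\bu\in U_k^{N-n}$. The corresponding $\theta$ satisfies $\sum\theta_i=0$, $\sum|\theta_i|\le2T$ and $\|Z\|\le Ch$. By \eqref{eq:exp}, \eqref{eq:opt} and the claim, $J_{x,t_n}(\bu)\le\mathcal E(\tau)+Ch^2$. \qed

\section{Construction of the feedback on a cell}

We prove Lemma \ref{le:select}. We apply the method of sleeping experts \cite{BM} to dyadic boxes, with the multiplicative update of \cite{CMS} and averaging as in \cite{TH}.

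Rescale $\kappa$ to $[0,1)^{2d}$, and let $b$ be the least integer with $2^{-b}\le\gamma/(8d)$. Let $\mathcal D$ be the set of products of dyadic intervals of length at least $2^{-b}$. It has at most $2^{2d(b+1)}$ elements, and each point lies in $(b+1)^{2d}$ of them. Up to a set of measure $\gamma/2$, every box in $\kappa$ is a disjoint union of at most $(2b)^{2d}$ elements of $\mathcal D$. The integrand in \eqref{eq:select} lies in $[-1,1]$. So it suffices to bound its integral over each $E\in\mathcal D$ by $3\eta$, where $\eta=\gamma/(6(2b)^{2d})$.

Put $\mathcal M=n_c|\mathcal D|$ and $S=\lceil8\eta^{-2}\log(\mathcal M/\beta_0)\rceil$. Let $(z_s,\xi_s)$, $1\le s\le S$, be the samples. Starting from $\omega_1(E,u)=1$, define
\begin{gather*}
\pi_s(u|z)=\frac{\sum_{E\ni z}\omega_s(E,u)}{\sum_a\sum_{E\ni z}\omega_s(E,a)},\qquad
r_s(E,u)=\mathbf 1_E(z_s)\Bigl(\xi_{s,u}-\sum_a\pi_s(a|z_s)\xi_{s,a}\Bigr),\\
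\omega_{s+1}(E,u)=\omega_s(E,u)\bigl(1+\eta\,r_s(E,u)\bigr),\qquad\pi=\frac1S\sum_{s=1}^S\pi_s.
\end{gather*}
The definition of $\pi_s$ gives $\sum_{E,u}\omega_s(E,u)r_s(E,u)=0$. So the weights, which are positive, always add up to $\mathcal M$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\eta\sum_sr_s(E,u)-\eta^2S\le\log\omega_{S+1}(E,u)\le\log\mathcal M.
\]
Hence $S^{-1}\sum_sr_s(E,u)\le2\eta$.

Given the earlier samples, the expectation of $r_s(E,u)$ is
\[
\bar r_s(E,u)=\int_E\Bigl(\bar\xi_u(z)-\sum_a\pi_s(a|z)\bar\xi_a(z)\Bigr)dz.
\]
The differences $\bar r_s-r_s$ are martingale increments bounded by $2$. By Azuma's inequality, their average exceeds $\eta$ with probability at most $e^{-S\eta^2/8}\le\beta_0/\mathcal M$. Thus, with probability at least $1-\beta_0$, we have $S^{-1}\sum_s\bar r_s(E,u)\le3\eta$ for all $E$ and $u$. This is the required bound.

Finally, a sample changes the weights of only $(b+1)^{2d}$ boxes. For each of them we store the new weights and their partial sums over $u$, in a search tree ordered by box and sample number. Boxes that have not been updated have unit weights and are not stored. To draw from $\pi(\cdot\,|z)$, choose $s$ uniformly and look up $\omega_s$ for the boxes that contain $z$. Choose one of these boxes with probability proportional to its total weight, and then choose $u$ by bisection in its partial sums. Since $b$, $\log S$ and $\log\mathcal M$ are $O(\cL)$, the stated operation counts follow. \qed

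\end{document}
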